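# Globally Optimal Agnostic Imitation Learning: An Exact Condition on the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive imitation learning is usually analyzed by a reduction to no-regret learning. When the expert lies outside the learner's policy class, the resulting bound depends on the states that the run happens to visit, and the returned policy can be far worse than the best one in the class. Li and Zhang (2024) asked for guarantees free of both defects.

We determine exactly which constraints on the next-state distributions of a time-homogeneous environment make this possible with polynomially many episodes. The distributions must all overlap, by a fixed positive amount, with one common distribution. This is Doeblin's condition. Under it, for every policy class, we compete with the best *time-varying sequence* of policies from the class. We need no realizability, mixing, bounded density, low rank or resets. Whenever the condition fails, exponentially many episodes are necessary, even with an optimal, recoverable expert and a covering distribution. The same dichotomy holds for agnostic reinforcement learning.

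## 1 Introduction

Imitation learning (IL) trains a sequential decision maker from an expert's actions. Its central difficulty is that the learner's mistakes change the states it later sees. Interactive methods such as DAgger (Ross et al., 2011) therefore ask the expert to annotate states that the learner itself visits.

Often no available policy can copy the expert. For this *agnostic* setting, Li and Zhang (2024) gave an oracle-efficient no-regret algorithm, MFTPL-P, which works for general policy classes given samples from a covering distribution. They also identified two limitations of the no-regret framework. Its benchmark is measured on the states visited during training, so the benchmark depends on the run. Moreover, every no-regret sequence can converge to a globally poor policy. They left both issues open, and suggested that global optimality might be as hard as agnostic reinforcement learning (RL).

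Agnostic RL needs exponentially many episodes in the worst case. The standard hard instances are combination locks, in which the environment keeps track of a long sequence of actions without error. Noise should interfere with such a mechanism. This leads to our main question: *which kinds of noise allow globally optimal agnostic learning for general policy classes?*

We answer it in terms of one number. The *overlap* $\kappa$ is the largest mass that all possible next-state distributions share with a single common distribution. We make three contributions.

- **Positive overlap suffices.** Fix $\kappa>0$ and the number of actions. For any class $\mathcal B$ and horizon $H$, $\mathrm{poly}(H/\epsilon)\ln|\mathcal B|$ episodes suffice to compete with every sequence in $\mathcal B^H$ (Theorem 1). The remaining $1-\kappa$ of each transition is arbitrary and may be deterministic. The benchmark does not depend on the run, and is at least as good as any policy that DAgger or MFTPL-P can return.

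- **Positive overlap is necessary.** Every collection of noise models whose overlap is not bounded away from zero requires exponentially many episodes (Theorem 4 and Corollary 5). An expert and a covering distribution do not change this. Thus agnostic IL and agnostic RL become tractable under exactly the same noise models, which confirms Li and Zhang's suggestion in this form.

- **Time-varying comparators are exponentially harder.** Against stationary policies, the optimal exponent of $H$ is $\Theta(\kappa^{-2}\ln A)$, where $A$ is the number of actions. Against sequences, the degree of the polynomial must be at least $A^{\Omega(1/\kappa)}$ (Theorems 3 and 6).

These results concern sample complexity. Our algorithm is not computationally efficient.

## 2 Related Work

**Imitation Learning with Interactive Expert.** Forward training (Ross and Bagnell, 2010) and the no-regret reduction (Ross et al., 2011; Li and Zhang, 2022, 2024) compare the learner with the class on the learner's own states. The analysis of MFTPL-P builds on smoothed online learning (Haghtalab et al., 2022; Block et al., 2022), where Voitovych et al. (2026) recently removed the need to know the base measure. Foster et al. (2024) and Rohatgi et al. (2025) give guarantees through distances between trajectory laws, under which one mistake can count as much as $H$ mistakes. We instead score each comparator by its average loss on its own rollouts.

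**Agnostic Reinforcement Learning.** Importance sampling solves the general problem with about $A^H\ln|\mathcal B|$ episodes (Kearns et al., 2000). Jia et al. (2023) obtain better bounds by restricting the class. Krishnamurthy et al. (2025) prove exponential lower bounds under coverage, and a polynomial upper bound for Block MDPs with two kinds of resets. Li (2026) studies resets further.

The closest work is Sekhari et al. (2021). For stationary policies whose transition matrices have rank $d$, they extrapolate from short episodes using the Cayley–Hamilton theorem. We take the idea of extrapolation from them. Our first two lower bounds adapt the hidden combination locks in their paper and in Krishnamurthy et al. (2025).

**Doeblin's Condition and Short Experiments.** Positive overlap is the one-step form of the condition of Doeblin (1937). Splitting a kernel into a regular part and a remainder is classical (Nummelin, 1978), as are the determinant estimates behind Theorem 3 (Simon, 2005). Our argument can be read as a stable, dimension-free analogue of the fact that short words determine a finite weighted automaton (Carlyle and Paz, 1971). Blanchard et al. (2026) ask the corresponding question about distributional constraints in online classification.

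## 3 Preliminaries

**Markov decision process.** The state space $\mathcal S$ is finite, and none of our bounds depends on its size. The action set is $\mathcal A=[A]$ with $A\ge2$. A *model* $\mathcal M=(\rho,P,\ell)$ consists of an initial distribution, a kernel $P(\cdot\mid s,a)$ and a loss $\ell:\mathcal S\times\mathcal A\to[0,1]$. The same kernel acts at all $H$ steps, and we do not add the step number to the state.

**Policies.** The learner is given a class $\mathcal B$ of $B\ge2$ maps $h:\mathcal S\to\mathcal A$. A sequence $(h_1,\dots,h_H)\in\mathcal B^H$ plays $h_t$ at step $t$. A policy in the mixed class $\Pi_{\mathcal B}$ draws $h_t$ afresh at each step from a fixed distribution on $\mathcal B$. Define
$$L(\pi)=\frac1H\sum_{t=1}^H\mathbb E_\pi\,\ell(s_t,a_t),\qquad \mathrm{OPT}=\min_{\pi\in\mathcal B^H}L(\pi).$$

**Feedback.** The learner does not know $\mathcal M$ and runs episodes from $\rho$. In IL it sees the expert's action $\pi^{\exp}(s_t)$, and $\ell(s,a)=I(a\ne\pi^{\exp}(s))$. In RL it sees a cost in $[0,1]$ with mean $\ell(s_t,a_t)$. The returned policy may be randomized and history-dependent, but it receives no annotations or costs.

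**Relation to the no-regret reduction.** Let $J$ denote expected total cost. The expert is *$\mu$-recoverable* if deviating from it once raises the expected cost by at most $\mu$, from any state and step. For the imitation loss, the performance difference lemma then gives (Ross et al., 2011)
$$J(\pi)-J(\pi^{\exp})\le\mu H\,L(\pi).\tag{1}$$
The no-regret reduction bounds the average of $L$ over iterates in $\Pi_{\mathcal B}$. Each iterate is a mixture of sequences in $\mathcal B^H$. Hence $\mathrm{OPT}$ is no larger than any bound that the reduction can certify.

**Definition 1.** Let $\mathrm{ov}(\nu,\nu')=\sum_s\min\{\nu(s),\nu'(s)\}$. A *noise model* is a nonempty set $\mathcal U\subseteq\Delta(\mathcal S)$. Its *overlap* is
$$\kappa(\mathcal U)=\max_{d_0\in\Delta(\mathcal S)}\ \inf_{\nu\in\mathcal U}\ \mathrm{ov}(\nu,d_0).$$
A model *obeys* $\mathcal U$ if $P(\cdot\mid s,a)\in\mathcal U$ for all $s,a$.

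Three examples show the range of this notion.

- *Rare noise.* With probability $\eta$, the next state has density at most $1/\sigma$ relative to $d_0$. Otherwise it is arbitrary. The overlap is at least $\min\{\eta,\sigma\}$.
- *Bounded information.* If $\mathrm{KL}(\nu\|d_0)\le C$ on $\mathcal U$, the Bretagnolle–Huber inequality gives overlap at least $e^{-C}/2$.
- *Low rank.* The rows of a rank-$d$ kernel have overlap at least $1/d$. Take $d_0$ to be the average of $d$ rows spanning maximal volume.

Overlap $1/2$ already permits two absorbing classes, so the environment need not forget its past.

## 4 Globally Optimal Imitation Learning: Algorithm and Analysis for General Policy Classes

**Assumption 1 (Overlap).** There is a distribution $d_0$ with $\mathrm{ov}(P(\cdot\mid s,a),d_0)\ge\kappa$ for all $s,a$. The learner knows $\kappa$, but has no access to $d_0$.

**Challenges in applying existing approaches.** Extrapolation by Cayley–Hamilton concerns the powers of one low-rank matrix. Here most of the kernel may be a permutation, so it need not be close to low rank. A sequence in $\mathcal B^H$ also multiplies many different matrices, whose individual spectra do not determine the product. One could try to shorten episodes by cutting them where the noise acts, but those steps are not observed.

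Our algorithm uses statistics that consult several policies at once. An *$m$-cell* is a set
$$E=\{s:h_1(s)=o_1,\dots,h_m(s)=o_m\},\qquad h_i\in\mathcal B,\ o_i\in\mathcal A,$$
with repetitions allowed. A *letter* is a pair $(E,a)$ of an $m$-cell and an action. A *word* is a sequence $u=((E_1,\alpha_1),\dots,(E_l,\alpha_l))$ of letters. Its value in a model is
$$f_{\mathcal M}(u)=\mathbb E\Big[A^l\,\ell(s_l,a_l)\prod_{t\le l}I(s_t\in E_t,\ a_t=\alpha_t)\Big],\tag{2}$$
where the actions are uniformly random. This value lies in $[0,1]$.

---

**Algorithm 1: Fit Short, Plan Long (FSPL)**

**Input:** class $\mathcal B$, overlap $\kappa$, cell order $m$, word length $k$, sample size $n$.

1. Run $n$ episodes for $\min\{k,H\}$ steps with uniformly random actions, and record the losses.
2. For each word $u$ of length at most $\min\{k,H\}$, let $\hat f(u)$ be the empirical version of (2).
3. Among models satisfying Assumption 1, choose $\widehat{\mathcal M}$ to minimize $\max_u|f_{\widehat{\mathcal M}}(u)-\hat f(u)|$.
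4. **Return** the sequence $\hat\pi\in\mathcal B^H$ with the least $H$-step loss in $\widehat{\mathcal M}$.

---

The fitted model may look very different from the true one. We show that the two nevertheless agree on the loss of every long sequence. The reason is that, to constant accuracy, a noisy step transmits only boundedly many features of the past. Given enough experiments, we can therefore approximate one outcome by splicing together earlier experiments, selecting trajectories on which the policies involved agree. Repeating this on the approximation error reaches any accuracy at polynomial cost.

**Theorem 1.** *For every $\kappa\in(0,1]$ and $A\ge2$ there is a constant $c=c(\kappa,A)$ with the following property. Under Assumption 1, for every $\mathcal B$, $H$ and $\epsilon,\delta\in(0,1)$, FSPL with suitable $m$, with $k\le c\ln(2H/\epsilon)$, and with*
$$n\le(2H/\epsilon)^{c}\ln(B/\delta)$$
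*satisfies $L(\hat\pi)\le\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$. One can take $c=\exp\exp(O(\kappa^{-1}\ln A))$.*

The proofs for this section are in Appendix A. Applying Theorem 1 with accuracy $\epsilon/(\mu H)$ and using (1), or with accuracy $\epsilon/H$, removes the two limitations of the reduction.

**Corollary 2.** *Fix $\kappa$ and $A$, and let Assumption 1 hold. Each guarantee below can be achieved with probability $1-\delta$ from $\mathrm{poly}(H/\epsilon)\ln(B/\delta)$ episodes.*

1. *From annotations by a $\mu$-recoverable expert, $1\le\mu\le H$: $\ J(\hat\pi)-J(\pi^{\exp})\le\mu H\cdot\mathrm{OPT}+\epsilon$.*
2. *From observed costs: $\ J(\hat\pi)\le\min_{\pi\in\mathcal B^H}J(\pi)+\epsilon$.*

For stationary comparators, a separate argument gives a much smaller exponent.

**Theorem 3.** *Under Assumption 1, run FSPL with $m=1$ and suitable $k$, and minimize over $\mathcal B$ in its last step. Then*
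$$n=\exp\Big(O\big(\kappa^{-2}\ln A\,\ln(2H)+\kappa^{-1}\ln A\,\ln(1/\epsilon)\big)\Big)\ln(B/\delta)$$
*episodes give $L(\hat\pi)\le\min_{h\in\mathcal B}L(h)+\epsilon$ with probability at least $1-\delta$.*

**Table 1.** Guarantees for general policy classes, at constant accuracy and confidence.

| Method | Benchmark | Requirement | Episodes |
|---|---|---|---|
| MFTPL-P | $\mathcal B$ on the training states | Samples from a covering distribution | Polynomial |
| Sekhari et al. (2021) | Best in $\mathcal B$ | Rank $d$ | $(AH)^{O(d)}\ln B$ |
| FSPL (Theorem 3) | Best in $\mathcal B$ | Overlap $\kappa$ | $H^{O(\kappa^{-2}\ln A)}\ln B$ |
| FSPL (Theorem 1) | Best in $\mathcal B^H$ | Overlap $\kappa$ | $H^{O(c(\kappa,A))}\ln B$ |

## 5 Lower Bounds

This section answers three questions. **Q1:** Can a weaker noise condition, or a covering distribution, replace Assumption 1? **Q2:** Is the exponent in Theorem 3 optimal? **Q3:** Must the exponent in Theorem 1 be much larger?

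In all our instances the cost equals the imitation loss. The expert is then optimal and $1$-recoverable, and its annotations reveal the costs. Each bound therefore applies to both IL and RL. The proofs are in Appendix B.

### 5.1 Necessity of Overlap

**Theorem 4.** *Let $1\le r\le H/20$ be an integer, and let $\mathcal U$ be any noise model with $\kappa(\mathcal U)<(A^rH)^{-18}$. There are a class $\mathcal B$ of size $A^r$, a distribution $d_{\rm cov}$, and a family of instances obeying $\mathcal U$ such that:*

1. *In every instance, $\min_{h\in\mathcal B}L(h)\le(r+1)/H$.*
2. *In every instance, the average state distribution of every $\pi\in\Pi_{\mathcal B}$ is at most $3d_{\rm cov}$.*
3. *If $n+1\le A^r/20$, every learner given $n$ annotated episodes and $n$ annotated draws from $d_{\rm cov}$ has $\mathbb E L(\hat\pi)\ge0.4$ on some instance.*

Item 2 is the covering assumption of Li and Zhang (2024) with $\sigma=1/3$. Combining Theorems 1 and 4, with $r=\lfloor H/20\rfloor$, answers **Q1**.

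**Corollary 5 (Dichotomy).** *Fix $A\ge2$ and any collection $\mathfrak U$ of noise models.*

- *If $\inf_{\mathcal U\in\mathfrak U}\kappa(\mathcal U)>0$, then $\mathrm{poly}(H/\epsilon)\ln(B/\delta)$ episodes suffice to compete with $\mathcal B^H$, for every class and every model obeying a member of $\mathfrak U$.*
- *Otherwise, $A^{\Omega(H)}$ episodes are necessary for some class with $\ln B\le H\ln A$, even to compete with $\mathcal B$ at $\epsilon=\delta=0.1$.*

### 5.2 The Exponent of the Horizon

**Theorem 6.** *Let $\kappa\le1/12$ and $\epsilon=\delta=0.1$, and consider models satisfying Assumption 1.*

*(a) For every $H\ge H_0(\kappa)$ there is a class with $\ln B\le\kappa^{-2}\ln A\ln H$ for which competing with $\mathcal B$ requires at least $H^{\kappa^{-2}\ln A/40}$ episodes.*

*(b) Let $b=\lfloor1/(4\kappa)\rfloor$, $r=A^{b-2}-1$ and $H=100rb$. If $\mathcal B$ consists of the $A$ constant policies, competing with $\mathcal B^H$ requires at least $A^r/50-1$ episodes.*

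Part (a) matches the exponent of $H$ in Theorem 3 up to a universal constant, which answers **Q2**. Part (b) forces $c(\kappa,A)\ge A^{\Omega(1/\kappa)}$ as $\kappa\to0$, which answers **Q3**. In that construction, the policy keeps time on behalf of a forgetful environment.

## 6 Conclusion

Among constraints on next-state distributions, Doeblin's condition is exactly what permits polynomial-sample agnostic learning for all policy classes. Under it, imitation learning has globally optimal guarantees that do not depend on the run.

Several questions remain. We locate the optimal $c(\kappa,A)$ only between a single and a double exponential in $1/\kappa$. We do not treat history-dependent comparators. Finally, FSPL searches over models and policy sequences, and we do not know when a classification oracle can replace that search.

# Supplementary Materials

## A Proofs for Section 4

### A.1 Notations

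Signed measures are row vectors, and $\|\cdot\|$ is the $\ell_1$ norm. Inequalities and absolute values of vectors are entrywise.

Under Assumption 1, rescaling $\min\{P(\cdot\mid s,a),d_0\}$ gives a decomposition $P=K+R$ into nonnegative kernels. Each $K(\cdot\mid s,a)$ is at most $d_0$ and has mass $\kappa$. Each $R(\cdot\mid s,a)$ has mass $1-\kappa$.

For a letter $(E,a)$, define
$$P_{(E,a)}(s,s')=I(s\in E)P(s'\mid s,a),\qquad \ell_{(E,a)}(s)=I(s\in E)\ell(s,a).$$
For a policy $h$, let $P_h=\sum_aP_{(\{h=a\},a)}$ and $\ell_h=\sum_a\ell_{(\{h=a\},a)}$. For a word or a sequence of policies $u$, let $P_u$ be the ordered product. We use the same notation for $K$ and $R$. Then $f_{\mathcal M}(u)=\rho P_{u_{<l}}\ell_{u_l}$ for a word of length $l$, and
$$P_u-R_u=\sum_qR_{u_{<q}}K_{u_q}P_{u_{>q}}.\tag{3}$$

### A.2 Proof of Theorem 1

The proof has three stages.

- **At stage 1**, we show that among a fixed number of experiments, one can be spliced from earlier ones with error $1/3$.
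- **At stage 2**, we deduce that every long policy sequence is close to a combination of short words with polynomially bounded coefficients.
- **At stage 3**, we apply this to the difference between the true and fitted models.

The first two stages use the following constants, which depend only on $\kappa$ and $A$:
$$b=\lceil4/\kappa\rceil,\quad\Lambda=bA^{2b},\quad\zeta=\frac1{9\Lambda},\quad C=(1+8/\zeta)^{16b/\zeta^2},\quad m=9C\Lambda,\quad D=A^{(m+1)b}.$$
Put $\theta=(1-\kappa)^b$, so that $\theta\le1/36$.

#### A.2.1 Proof for Stage 1

Let $Z(y_1,\dots,y_p)$ be the set of sums of at most $D$ vectors $y_jP_u$, where $j\le p$ and $u$ is a word of length $2b$. This set is finite and contains the empty sum $0$.

**Lemma 7 (Splicing).** *Let $\|y_1\|,\dots,\|y_m\|\le1$ and $w_1,\dots,w_m\in\mathcal B^{2b}$. There are an index $i$ and a vector $z\in Z(y_1,\dots,y_{i-1})$ with $\|y_iP_{w_i}-z\|\le1/3$.*

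*Proof.* Split each $w_i$ into halves $w_i',w_i''$, and put $y_i'=y_iP_{w_i'}$.

**A common dominating measure.** Write $y_i'=g_i+e_i$ with $e_i=y_iR_{w_i'}$. Then $\|e_i\|\le\theta$ and $\|g_i\|\le1$. Let $\bar P(s,s')=\sum_aP(s'\mid s,a)$. Since $|yK_h|\le d_0$ whenever $\|y\|\le1$, identity (3) gives
$$|g_i|\le\lambda:=\sum_{p=0}^{b-1}d_0\bar P^{\,p},\qquad\|\lambda\|\le A^b.$$

**Words for the second half.** At step $t\in[b]$, the policies $w''_{1,t},\dots,w''_{m,t}$ partition $\mathcal S$ into $m$-cells indexed by $o\in\mathcal A^m$. Let $U$ be the set of words $u=((o^1,a_1),\dots,(o^b,a_b))$ built from these cells. Let
$$I(u)=\{i:o^t_i=a_t\text{ for all }t\}$$
be the set of indices whose policies agree with $u$. Then $P_{w_i''}=\sum_{u:\,i\in I(u)}P_u$, a sum of $A^{mb}$ terms. The same identity holds for $R$. Write
$$y_i'P_u=g_i(P_u-R_u)+\mathrm{err}_{i,u},\qquad\mathrm{err}_{i,u}=e_iP_u+g_iR_u.$$
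These identities give
$$\sum_{u:\,i\in I(u)}\|\mathrm{err}_{i,u}\|\le\big\||e_i|P_{w_i''}\big\|+\big\||g_i|R_{w_i''}\big\|\le2\theta.\tag{4}$$

**Few possible outcomes for each word.** Define
$$\Lambda_q(u)=\|\lambda P_{u_{\le q}}\|\cdot\|d_0P_{u_{>q}}\|,\qquad\Lambda(u)=\sum_{q=1}^b\Lambda_q(u).$$
The matrices of all letters at one step sum to $\bar P$, which multiplies the mass of a nonnegative vector by $A$. Therefore
$$\sum_{u\in U}\Lambda(u)=bA^b\|\lambda\|\le\Lambda.\tag{5}$$
This bound does not depend on the number of cells.

Fix $u$. We claim that $\|g(P_u-R_u)\|\le\Lambda(u)$ whenever $|g|\le\lambda$. We also claim that $\{g:|g|\le\lambda\}$ can be partitioned into at most $C$ parts, such that any $g,g'$ in the same part satisfy
$$\|(g-g')(P_u-R_u)\|\le\zeta\Lambda(u).\tag{6}$$

Consider term $q$ of (3), with $u_q=(E,a)$. Set
$$\alpha(s)=(\lambda P_{u_{<q}})(s)I(s\in E),\qquad\beta(s')=d_0(s')\,\|P_{u_{>q}}(s',\cdot)\|.$$
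Then $\|\alpha\|\|\beta\|=\Lambda_q(u)$. If this product is zero, the term contributes nothing. Otherwise normalize $\alpha,\beta$ to probability vectors $\bar\alpha,\bar\beta$. We can write
$$(gR_{u_{<q}})(s)I(s\in E)=\alpha(s)\phi_g(s),\qquad K(s'\mid s,a)=d_0(s')\chi(s,s'),$$
with $|\phi_g|\le1$ and $0\le\chi\le1$.

Let $T:L^2(\bar\alpha)\to L^2(\bar\beta)$ be the integral operator with kernel $\chi$. Its Hilbert–Schmidt norm is at most $1$, and
$$\|(g-g')R_{u_{<q}}K_{u_q}P_{u_{>q}}\|\le\Lambda_q(u)\,\|T\phi_g-T\phi_{g'}\|_{L^2(\bar\beta)}.$$
Taking $g'=0$ and summing over $q$ proves the first claim.

For the second, put $d=16/\zeta^2$. The $(d+1)$-st singular value of $T$ is at most $\zeta/4$. Hence every $T\phi_g$ is within $\zeta/4$ of the unit ball of one subspace of dimension at most $d$. That ball has a $\zeta/4$-net of size $(1+8/\zeta)^d$. Assigning each $g$ to a nearest net point gives parts on which $T\phi_g$ has diameter at most $\zeta$. The common refinement over $q\in[b]$ has at most $C$ parts and satisfies (6).

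**Matching.** For $i\in I(u)$, let $j(i,u)$ be the largest $j<i$ in $I(u)$ such that $g_j$ and $g_i$ lie in the same part. For fixed $u$, this map is injective, and it is undefined for at most $C$ indices. Set
$$z_i=\sum_{u:\ j(i,u)\text{ is defined}}y'_{j(i,u)}P_u.$$
Each $P_{w_j'}$ is a sum of $A^b$ word matrices, so $z_i\in Z(y_1,\dots,y_{i-1})$.

We bound $\|y_iP_{w_i}-z_i\|$ word by word. A pair $(i,u)$ matched to $j$ contributes at most $\zeta\Lambda(u)+\|\mathrm{err}_{i,u}\|+\|\mathrm{err}_{j,u}\|$. An unmatched pair contributes at most $\Lambda(u)+\|\mathrm{err}_{i,u}\|$. By injectivity, each error vector is counted at most twice. Hence (4) and (5) give
$$\frac1m\sum_{i=1}^m\|y_iP_{w_i}-z_i\|\le\Big(\zeta+\frac Cm\Big)\Lambda+4\theta\le\frac13.\qquad\blacksquare$$

#### A.2.2 Proof for Stage 2

Fix a vector $v$ with $\|v\|\le1$. Define
$$\mathrm{cost}(y)=\inf\Big\{\sum_u|c_u|\,2^{|u|}\ :\ y=\sum_uc_u\,vP_u\Big\}.$$
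The infimum is over finite combinations of words, including the empty word, and is $+\infty$ if there is none. Cost is homogeneous and subadditive. Multiplying by $P_u$ increases it by a factor of at most $2^{|u|}$. Multiplying by $P_h$ increases it by a factor of at most $2A$.

**Lemma 8 (Compression).** *There is $c_1=O(m^2b\ln A)$ with the following property. For every $0<\xi\le1/H$, $t\le H$ and $h_1,\dots,h_t\in\mathcal B$, some vector $\tilde x$ satisfies*
$$\|vP_{h_1}\cdots P_{h_t}-\tilde x\|\le H\xi,\qquad\mathrm{cost}(\tilde x)\le(4/\xi)^{c_1}.$$

*Proof.* Put $\gamma=(2A)^{2b}+1$ and $G=6D4^b\,\xi^{-1}(4/\xi)^{\log_3\gamma}$.

**A maximal list.** Consider lists $(y_i,w_i)_{i\le p}$, with $w_i\in\mathcal B^{2b}$, such that for every $i$,
$$\|y_i\|=1,\qquad\mathrm{cost}(y_i)\le G^i,\qquad\mathrm{dist}\big(y_iP_{w_i},Z(y_1,\dots,y_{i-1})\big)>\tfrac13.$$
By Lemma 7, every such list has $p<m$. Take a longest one, which may be empty, and let $Z=Z(y_1,\dots,y_p)$. Every member of $Z$ has cost at most $\Theta:=D4^bG^p$.

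Suppose $\|y\|\ge\xi$ and $\mathrm{cost}(y)\le\xi G^{p+1}$. Then $y/\|y\|$ meets the norm and cost requirements for entry $p+1$. The list cannot be extended, so for every $w\in\mathcal B^{2b}$ we can write
$$yP_w=\|y\|z+y',\qquad z\in Z,\quad\|y'\|\le\|y\|/3.\tag{7}$$

**Following the sequence.** We process $h_1,\dots,h_t$ in blocks of length $2b$. We maintain an approximation as a sum of *pieces*, with at most one piece of each age $l\ge0$. The invariant is that a piece of age $l$ has
$$\text{norm at most }4\cdot3^{-l}\quad\text{and}\quad\text{cost at most }6\Theta\gamma^l.\tag{8}$$
Initially the only piece is $v$, of age $0$.

To process a block $w$, first discard every piece of norm less than $\xi$. Each remaining piece has $3^l\le4/\xi$, so its cost is at most
$$6\Theta(4/\xi)^{\log_3\gamma}=\xi G^{p+1}.$$
Apply (7) to each remaining piece $y$. Its remainder $y'$ becomes the piece of age $l+1$. The sum of all the terms $\|y\|z$ becomes the new piece of age $0$.

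Only discarding introduces error, and each piece is discarded at most once during its life. After $j$ blocks, at most $j$ pieces have been discarded. Stochastic matrices do not increase the norm, so the total error is at most $j\xi\le H\xi\le1$.

We check (8). A remainder has the required norm by (7). Its cost is at most
$$(\gamma-1)\,6\Theta\gamma^l+4\Theta\le6\Theta\gamma^{l+1}.$$
The new piece has cost at most $\Theta\sum_{l\ge0}4\cdot3^{-l}=6\Theta$. The sum of all pieces is within $1$ of a vector of norm at most $1$, so it has norm at most $2$. The pieces of positive age have total norm at most $2$. Hence the new piece has norm at most $4$.

At the end, every age $l$ satisfies $3^{l-1}\le4/\xi$. Summing the geometric series in (8), the total cost is at most $2\gamma\xi G^{p+1}\le2\gamma G^m$. Fewer than $2b$ policies remain, and we apply them exactly. The final cost is at most $2\gamma^2G^m\le(4/\xi)^{c_1}$. ∎

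#### A.2.3 Proof for Stage 3

Take $m$ and $c_1$ to be the constants for overlap $\kappa/2$. Set
$$\xi=\frac{\epsilon}{8H},\qquad k=\Big\lceil\log_2\frac{8A(4/\xi)^{c_1}}{\epsilon}\Big\rceil.$$
There are at most $W=k\,(A(AB)^m)^k$ nonempty words of length at most $k$. The variable in (2) lies in $[0,A^k]$. Choose
$$n=\big\lceil(2A^2)^{2k}\ln(2W/\delta)\big\rceil.\tag{9}$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every estimate is within $(2A)^{-k}$ of its mean. The minimum in step 3 exists by compactness, and the true model is a candidate. Thus
$$|f_{\mathcal M}(u)-f_{\widehat{\mathcal M}}(u)|\le2(2A)^{-k}\qquad\text{for }|u|\le\min\{k,H\}.\tag{10}$$

The expected loss of a sequence at step $t$ is a sum of $A^t$ word values. If $k\ge H$, it therefore differs between the models by at most $2^{1-k}\le\epsilon/2$.

Suppose $k<H$. Form the disjoint union of the two models, letting each policy act on both copies of $\mathcal S$. The union satisfies Assumption 1 with $\kappa/2$, as witnessed by the average of the two common distributions. From here on, $P$ and $\ell$ refer to the union. Let $v=\frac12(\rho,-\hat\rho)$.

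For a word $u$ and a letter $(E,a)$, the number $2vP_u\ell_{(E,a)}$ is the difference between the two models' values of $(u,(E,a))$. Its absolute value is always at most $1$. By (10), it is at most $2^{1-k}$ when $|u|<k$. In either case it is at most $2^{|u|+1-k}$. Therefore
$$|2y\ell_h|\le A\,2^{1-k}\,\mathrm{cost}(y)\qquad\text{for all }y\text{ and }h\in\mathcal B.$$

For any sequence in $\mathcal B^H$, the expected losses at step $t$ differ by $2vP_{h_1}\cdots P_{h_{t-1}}\ell_{h_t}$. By Lemma 8, this has absolute value at most
$$2H\xi+A\,2^{1-k}(4/\xi)^{c_1}\le\epsilon/2.$$

In both cases, the models agree within $\epsilon/2$ on all of $\mathcal B^H$. Hence $L(\hat\pi)\le\mathrm{OPT}+\epsilon$. Finally, $m=\exp\exp(O(\kappa^{-1}\ln A))$, so the choices of $k$ and $n$ satisfy the stated bounds. ∎

### A.3 Proof of Theorem 3

**Lemma 9.** *Let $P$ be a stochastic matrix whose rows have overlap at least $\kappa$. Let $\|v\|\le1$, $\|\ell\|_\infty\le1$, $x_t=vP^t\ell$ and $\varrho=1+\kappa/2$. If $|x_t|\le\varrho^{-k}$ for all $t<k$, then*
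$$|x_t|\le e^{28/\kappa}(2H)^{1/\kappa}\varrho^{-k}\qquad\text{for all }t<H.$$

*Proof.* Write $P=K+R$ as before, and define
$$M(z)=z(I-zR)^{-1}K,\qquad g(z)=(I-zR)^{-1}\ell,$$
$$\Delta(z)=\det(I-M(z))=\frac{\det(I-zP)}{\det(I-zR)}.$$
Since $\varrho(1-\kappa)\le1-\kappa/2$, these functions are analytic on a neighborhood of $|z|\le\varrho$. On that disc, $\|g\|_\infty\le2/\kappa$ and $|M(s,s')|\le(3/\kappa)d_0(s')$. The absolute row sums of $M$ are at most $3$.

**A determinant bound.** Suppose a matrix $Y$ has $|Y(s,s')|\le(6/\kappa)d_0(s')$ and absolute row sums at most $6$. States with $d_0(s')=0$ give zero columns, and deleting them does not change $\det(I-Y)$. After conjugation by $\mathrm{diag}(\sqrt{d_0})$, we have $|\mathrm{tr}\,Y|\le6/\kappa$ and $\|Y\|_F^2\le36/\kappa$. Applying $x\le e^{x-1}$ to the eigenvalues of $(I-Y)^*(I-Y)$ gives
$$|\det(I-Y)|\le\exp\big(|\mathrm{tr}\,Y|+\tfrac12\|Y\|_F^2\big)\le e^{24/\kappa}.\tag{11}$$

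**The numerator.** Let $F(z)=\sum_tx_tz^t$. For $|z|<1$ we have $F=v(I-M)^{-1}g=vg+vM(I-M)^{-1}g$. The matrix determinant lemma gives
$$\Delta F=\Delta\,vg+\frac2\kappa\Big[\det\Big(I-M+\frac\kappa2\,g\,vM\Big)-\Delta\Big].$$
Bound (11) applies to both determinants. So $\Delta F$ extends analytically to $|z|\le\varrho$, where its modulus is at most $(6/\kappa)e^{24/\kappa}\le e^{27/\kappa}$.

By Cauchy's estimate, its coefficients of degree at least $k$ are at most $e^{27/\kappa}\varrho^{-k}$ in modulus. The absolute coefficients of $\Delta$ sum to at most $(3/\kappa)e^{24/\kappa}$. The hypothesis therefore gives the same bound for the coefficients of $\Delta F$ of degree less than $k$.

**The denominator.** As a power series,
$$\frac1{\Delta(z)}=\exp\sum_{j\ge1}\frac{z^j}j\big(\mathrm{tr}\,P^j-\mathrm{tr}\,R^j\big).$$
Every row of $P^{j-1-i}R^iK$ is at most $(1-\kappa)^id_0$. By (3) and cyclicity of the trace,
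$$0\le\mathrm{tr}\,P^j-\mathrm{tr}\,R^j=\sum_{i=0}^{j-1}\mathrm{tr}(P^{j-1-i}R^iK)\le\frac1\kappa.$$
So the coefficients of $1/\Delta$ are nonnegative and dominated by those of $(1-z)^{-1/\kappa}$. Evaluating at $z=H/(H+1)$ shows that the first $H$ of them sum to at most $e(2H)^{1/\kappa}$. Multiplying $\Delta F$ by $1/\Delta$ proves the lemma. ∎

To prove Theorem 3, take the least $k$ with
$$2e^{56/\kappa}(2H)^{2/\kappa}(1+\kappa/4)^{-k}\le\epsilon/2,$$
and choose $n$ by (9) with $m=1$. Then (10) holds with probability at least $1-\delta$. The case $k\ge H$ is handled as in stage 3.

Otherwise, fix $h\in\mathcal B$ and form the disjoint union again. By (10), $|vP_h^t\ell_h|\le2^{-k}$ for $t<k$. Lemma 9 with overlap $\kappa/2$ shows that the losses of $h$ in the two models differ by at most $\epsilon/2$. Since $k=O(\kappa^{-2}\ln(2H)+\kappa^{-1}\ln(1/\epsilon))$, the theorem follows. ∎

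## B Proofs for Section 5

### B.1 A Hidden Lock

Fix a length $r$, a secret $w\in[A]^r$ and a large integer $X$. A latent state has three components.

- A *position* $p\in[r+1]$ follows a Markov chain independent of everything else. It starts at $1$, increases by at most one per step, and is absorbed at $r+1$.
- A *flag* starts at $1$. It becomes $0$ permanently if an action other than $w_p$ is played at a position $p\le r$.
- A *seed* $(x,\omega)\in[X]\times\{1,2\}$ starts uniformly distributed.

In a *fresh* lock, the seed is redrawn at every step. In a *frozen* lock, the seed never changes, and the position advances at every step until absorption.

The expert plays $\omega$ at position $r+1$ with flag $0$, and plays $1$ everywhere else. The learner sees the position and a *name* $\psi_p(\text{flag},x,\omega)$, where each $\psi_p$ is a bijection onto $[4X]$. For each $w'\in[A]^r$, the class contains the policy $h_{w'}$ that plays $w'_p$ at $p\le r$ and plays $1$ at $r+1$.

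Let $\beta$ be the expected fraction of steps with $p\le r$. Then $L(h_w)\le\beta$. Let $d_{\rm cov}$ draw $p$ from its average distribution over the episode, and draw the name uniformly. Under any $\pi\in\Pi_{\mathcal B}$, the seed is uniform and independent of the position and flag. So the average state distribution of $\pi$ is at most $2d_{\rm cov}$.

**Lemma 10.** *Choose $w$ and the $\psi_p$ independently and uniformly. Let $q\ge(2n+1)H$. Every learner with $n$ annotated episodes and $n$ annotated draws from $d_{\rm cov}$ satisfies*
$$\mathbb E L(\hat\pi)\ge\frac{1-\beta}2-(n+1)A^{-r}-\frac{q^2}X.$$

*Proof.* We may assume $X>q^2$. Run $\hat\pi$ as episode $n+1$, without annotations.

Consider an ideal experiment with two changes. Whenever the position changes or a seed is drawn, the learner sees a uniformly random unused name for that position. Within every episode, the expert's action at position $r+1$ is $\omega$, regardless of the flag.

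In this experiment, the learner's view is independent of $w$. In the last episode, $\omega$ is also independent of that view. Its expected average loss is therefore at least $(1-\beta)/2$.

By revealing the bijections only as needed, we can couple the real and ideal experiments until one of two events occurs. The first is that two seed draws share the same $x$, which has probability at most $q^2/X$. The second is that an episode reaches $r+1$ with flag $1$. This requires the actions at the first visits to $1,\dots,r$ to spell $w$. In the ideal experiment, it has probability at most $(n+1)A^{-r}$. ∎

### B.2 Proof of Theorem 4

Use the frozen lock, whose transitions are deterministic and for which $\beta=r/H$. Set
$$q=2A^rH,\qquad X=100q^2,\qquad M=4X(r+1),\qquad\xi=\frac1{400XH^2}.$$
The lock has $M$ visible states. Since $A^rH\ge40$, we have $\xi/M^2\ge(A^rH)^{-18}>\kappa(\mathcal U)$.

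**Nearly disjoint distributions.** Choose any $\nu_1\in\mathcal U$. Given $\nu_1,\dots,\nu_{i-1}$ with $i\le M$, let $\bar\nu$ be their average. By the definition of overlap, some $\nu_i\in\mathcal U$ has $\mathrm{ov}(\nu_i,\bar\nu)<\xi/M^2$. Since $\nu_j\le M\bar\nu$, it follows that $\mathrm{ov}(\nu_i,\nu_j)\le\xi/M$ for all $j<i$.

Partition $\mathcal S$ into $S_1,\dots,S_M$ by assigning each state to an index maximizing $\nu_i(s)$. For $j\ne i$ we have $\nu_i(S_j)\le\mathrm{ov}(\nu_i,\nu_j)$. Hence $\nu_i(S_i)\ge1-\xi$.

**Embedding the lock.** Identify the visible lock states with $[M]$. Extend the policies and the expert to be constant on each $S_i$. If action $a$ moves lock state $i$ to $j$, set $P(\cdot\mid s,a)=\nu_j$ for all $s\in S_i$. This kernel obeys $\mathcal U$. Transfer the initial distribution and $d_{\rm cov}$ by replacing each lock state $i$ with a draw from $\nu_i$.

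A learner in the original lock can simulate this environment by making those draws itself. The simulation is exact until a draw from some $\nu_i$ falls outside $S_i$. This gives $L(h_w)\le r/H+H\xi\le(r+1)/H$, which is item 1.

For item 2, consider the index of the distribution from which $s_t$ is drawn. Its law is within total variation distance $H\xi$ of the law of the lock state. In the lock, every state has $d_{\rm cov}$-mass at least $1/(4XH)\ge H\xi$. So the average law of the index is at most $3d_{\rm cov}$. Replacing indices by draws preserves this inequality.

Finally, there are at most $q$ draws, and $q\xi\le0.01$. Lemma 10 gives
$$\mathbb EL(\hat\pi)\ge0.475-0.05-0.01-0.01>0.4$$
on average over the instances. This proves item 3. ∎

### B.3 Proof of Theorem 6

A learner with $\epsilon=\delta=0.1$ has expected loss at most $0.2$ above its benchmark. In each part, we contradict this.

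**Part (a).** Let
$$d=\lfloor1/(2\kappa)\rfloor-1,\qquad j=\lfloor\ln H/(4\kappa)\rfloor,\qquad r=dj.$$
Use a fresh lock whose positions $1,\dots,r$ form $d$ consecutive segments of length $j$. With probability $\kappa$, the position returns to the start of its segment. Otherwise it advances.

Let $d_0$ be uniform on the states at the $d$ segment starts and at $r+1$. From any state and action, with probability at least $\kappa$, the next state has a specified one of these positions, a specified flag and a uniform seed. That set has $d_0$-mass $1/(2d+2)\ge\kappa$. So Assumption 1 holds.

An attempt to cross a segment takes at most $j$ steps. It succeeds with probability $(1-\kappa)^j\ge e^{-2\kappa j}\ge H^{-1/2}$. Hence $\beta\le r/\sqrt H\le0.05$ for large $H$.

Take $X\ge100q^2$. If $n+1\le A^r/20$, Lemma 10 gives $\mathbb EL(\hat\pi)>0.4>\beta+0.2$. For large $H$ we have $\ln H/(32\kappa^2)\le r\le\kappa^{-2}\ln H$, which proves (a).

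**Part (b).** Group the actions into blocks of length $b$. Choose $w\in[A]^r$ uniformly, and put $w_0=1$. For $0\le i\le r$, let the block $V_i$ consist of three parts:

1. the number $i$, written with $b-2$ symbols from $[A]$;
2. the symbol $w_i$;
3. the symbol $2$ if $i=r$, and the symbol $1$ otherwise.

Call the pairs $(V_{i-1},V_i)$ *legal*.

Define $\eta$ by $(1-\eta)^{2b-1}=1/2$. Then $\eta\ge1/(4b)\ge\kappa$. Let $\tau\in[2b]$ be a random variable with $\Pr(\tau\ge j)=(1-\eta)^{j-1}$, so that $\Pr(\tau=2b)=1/2$.

A latent state holds the step within the block, a sign, a fresh seed $(x,\omega)$, and a memory of at most $2b$ recent actions. Initially the sign is $+$. The initial memory is a suffix of $V_0$, whose length is at least $j$ with probability $(1-\eta)^j$ for $j\le b$. Each step proceeds as follows.

1. Append the action to the memory, keeping at most the last $2b$ actions.
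2. Suppose a block has just ended and the memory holds two full blocks forming an illegal pair. Then flip the sign, and shorten the memory to a suffix whose length is drawn from the law of $\tau$ given $\tau<2b$.
3. If a block has just ended with action $2$, enter an absorbing final position, which retains only the sign. Otherwise erase the memory with probability $\eta$.

The seed is redrawn at every step, including at the final position. The expert plays $1$ at the final position with sign $+$, and plays $\omega$ everywhere else. All states are renamed by one uniformly random bijection.

With probability at least $\eta$, the next state has empty memory, a specified step or the final position, a specified sign, and a uniform seed. There are $2b+2\le1/\kappa$ such sets. So Assumption 1 holds with $d_0$ uniform on their union. The action sequence $V_1\cdots V_r\,11\cdots$ belongs to $\mathcal B^H$ and has loss at most $rb/H=0.01$.

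Now fix any action sequence that stops without having spelled $V_1\cdots V_r$. Together with $V_0$, it contains a first illegal pair. When that pair is checked, the sign is $+$ and the memory length is distributed as $\tau$.

With probability $1/2$, the length is less than $2b$ and the sign is unchanged. With probability $1/2$, the sign flips and the length is redrawn from that same conditional law. After this check, the sign is therefore uniform and independent of the memory. Later flips depend only on the memory and the actions, so the final sign is uniform.

As in Lemma 10, in the absence of repeated seeds the names can be generated independently of the latent states. Before the final position, the annotations are independent fair bits. The learner's actions up to that point are thus independent of the erasures and redraws, and the preceding calculation applies conditionally on its view.

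Consider the ideal experiment in which every final sign is a fresh fair coin. Its view is independent of $w$, and every step of the unannotated last episode has expected loss at least $1/4$. The real and ideal experiments can be coupled until a seed repeats or an episode spells $V_1\cdots V_r$.

Choose $X$ so that a seed repeats with probability at most $0.01$. If $n+1\le A^r/50$, then
$$\mathbb EL(\hat\pi)\ge0.25-0.02-0.01>0.01+0.2,$$
which proves (b). ∎
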